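# Instance-Optimal Stopping for Learning Stabilizing Controllers from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, system by system and for every exploration policy, when a single trajectory contains enough information to stabilize an unknown linear system. The system is an arbitrary one, subject to a small Gaussian perturbation. The answer is the value of one linear quadratic regulator (LQR) problem whose cost matrix is the inverse Gram matrix of the data. When this value is small, one Riccati equation yields a stabilizing controller. When it is large, every learner fails, even with dynamic controllers of any order. Under Gaussian exploration, and after a polynomial burn-in, the resulting rule stops within a constant factor of the time of *any* rule that achieves a slightly better decay rate. The factor depends only on this slack and on the confidence level. The main tool is a two-sided, dimension-free small-gain theorem for static Gaussian uncertainty.

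## 1 Introduction

An unstable system must be stabilized before its performance can be optimized. Efficient algorithms for online LQR therefore ask for a stabilizing controller as an input (Cohen et al., 2019; Simchowitz and Foster, 2020). If none is available and the system cannot be reset, the learner has to find one while the state grows. Every unnecessary step of exploration can then multiply the cost.

Treven et al. (2020) propose to explore until a robust semidefinite program (SDP) finds a controller that stabilizes a whole confidence region. They bound the length of this phase using a resolvent estimate that is exponential in the dimension, and they examine numerically how accurate the estimates must be for the SDP to become feasible. This leaves a basic question open. *For a given system, what is the earliest time at which exploration can stop?* Robust feasibility is only a sufficient condition, and the lower bounds we know of concern specially constructed systems.

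**Contributions** We show that the answer is governed by one computable number. Let $V$ be the regularized Gram matrix of the observed state-action pairs. The *leverage* of a controller is the steady-state mean of $z^\top V^{-1}z$, where $z$ is the state-action pair in closed loop. Up to a slack in the decay rate, we prove the following.

- Stabilization is possible once some controller has small leverage. Conversely, a learned controller that stabilizes the system must have bounded leverage (Theorem 2). The bounds are non-asymptotic and hold for adaptive inputs and explosive trajectories.
- Thresholding the smallest leverage of the estimated system is an optimal stopping rule, up to a factor independent of the dimensions and of the system (Theorems 3 and 4). Robust synthesis can need more data by a factor of the state dimension (Section 5).
- The required input energy is exponential in the entropy of the system per input. Exponential hardness is therefore typical of random unstable systems with few inputs (Corollary 2).

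### 1.1 Related Work

**Robust Synthesis from Data** Dean et al. (2019) stabilize all systems in a spectral-norm ball. Umenberger et al. (2019), van Waarde et al. (2022) and Treven et al. (2021) treat ellipsoids, the last in a Bayesian model that ours contains. These certificates are of $\mathcal H_\infty$ type. Peregudin and Dinh (2026) study minimal experiments for robust stabilization under bounded errors. The quadratic form we call leverage appears as a robustness-promoting regularizer in De Persis and Tesi (2021) and Zhao et al. (2025). What is new here is that it characterizes learnability.

**Limits of Learning to Stabilize** Faradonbeh et al. (2018) give finite-time stabilization guarantees, and Chen and Hazan (2021) show that an exponential transient is unavoidable in the worst case. Closest to our lower bound are Tsiamis et al. (2022) and Zeng et al. (2023), who construct pairs of systems that require exponentially many samples. Our bound applies around every system. He et al. (2026) give decision-theoretic lower bounds for the risk of data-driven LQR.

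**Random Perturbations** If a perturbation is redrawn at every step, mean-square stability is decided by an $\mathcal H_2$ condition (Athans et al., 1977; Bamieh and Filo, 2018). Gravell et al. (2020) use this for robust design. An estimation error, however, is drawn only once. For such static perturbations, Frobenius norms of resolvents describe spectra as the dimension tends to infinity (Ahmadian et al., 2015; Bordenave and Capitaine, 2016). Banks et al. (2021) bound eigenvector conditioning after a complex Gaussian perturbation by a polynomial in the dimension. Our Theorem 1 holds for real perturbations in every dimension, with universal constants.

## 2 Problem Statement and Background

The state $x_i\in\mathbb R^d$ and action $u_i\in\mathbb R^k$ obey

$$x_{i+1}=\Theta_*z_i+w_{i+1},\qquad x_0=0,\qquad \Theta_*=(A_*\ B_*),\qquad z_i=\binom{x_i}{u_i}\in\mathbb R^n, \tag{1}$$

where $n=d+k$ and the $w_i\sim\mathcal N(0,\sigma^2I)$ are independent. Throughout, $G,G',G_0$ are real $d\times n$ matrices with independent standard Gaussian entries, and $c,C>0$ are universal constants that may change from line to line.

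As in smoothed analysis (Spielman and Teng, 2004), we let

$$\Theta_*=\Theta_0+\nu G_0,\qquad \|\Theta_0\|\le\vartheta,\qquad \nu>0. \tag{2}$$

The matrix $\Theta_0$ is otherwise arbitrary. Our algorithm knows $\sigma,\nu,\vartheta$ but not $\Theta_0$. Probabilities are over the independent objects $G_0$, $(w_i)$ and the learners' random seeds. The case $\vartheta=0$ is the model of Treven et al. (2021).

Let $\mathcal F_s$ be generated by the seeds and the trajectory up to $x_s$. A *policy* picks an $\mathcal F_s$-measurable $u_s$ at each time. A *controller* $K$ is any finite-dimensional linear system

$$\xi_{i+1}=A_c\xi_i+B_cx_i,\qquad u_i=C_c\xi_i+D_cx_i.$$

We write $\rho(\Theta,K)$ for the spectral radius of its closed loop with $\Theta$. A *competitor* is a stopping time $\tau_0$ together with an $\mathcal F_{\tau_0}$-measurable controller $K_0$. It may know $\Theta_0$. To compare stopping rules, we let them watch the same infinite trajectory.

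### 2.1 Background on System Level Synthesis

Run the noise-free closed loop of $\Theta=(A\ B)$ and $K$ from $x_0$ and $\xi_0=0$, and write $z_j=Z_jx_0$. The *response* $\Phi_K(\zeta)=\sum_{j\ge0}Z_j\zeta^{j+1}$ satisfies the system level constraint (Wang et al., 2019)

$$(E-\zeta\Theta)\Phi(\zeta)=\zeta I,\qquad \Phi(0)=0,\qquad E=(I_d\ 0). \tag{3}$$

For $M=\sum_jM_j\zeta^j$ and a rate $r>0$, put $\|M\|_r^2=\sum_jr^{-2j}\|M_j\|_F^2$. For $V\succ0$, define the *leverage* of $K$ and the *optimal leverage* by

$$\mathcal L_r(\Theta,V;K)=\sigma^2\|V^{-1/2}\Phi_K\|_r^2,\qquad \mathcal L_r(\Theta,V)=\inf_{\Phi}\ \sigma^2\|V^{-1/2}\Phi\|_r^2 .$$

The infimum is over all real power series satisfying (3). If $K$ is stabilizing, $\mathcal L_1(\Theta,V;K)$ is the steady-state mean of $z^\top V^{-1}z$.

The infimum is an LQR problem for $(A/r,B/r)$ with stage cost $z^\top V^{-1}z$. It is finite exactly when that pair is stabilizable. It then equals $\sigma^2r^{-2}\operatorname{Tr}P$, where $P$ is the stabilizing Riccati solution, and it is attained by a static gain with $\rho(A+BK)<r$.

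### 2.2 Background on regularized least squares

With $\lambda=\sigma^2/\nu^2$, define

$$V_s=\lambda I+\sum_{i<s}z_iz_i^\top,\qquad \widehat\Theta_s=\Big(\sum_{i<s}x_{i+1}z_i^\top\Big)V_s^{-1},\qquad \beta_s=\frac{\lambda\vartheta}{\sigma\sqrt{\lambda_{\min}(V_s)}} .$$

The likelihood of $\Theta_*$ is Gaussian under every policy. Completing the square shows that, given $\mathcal F_s$,

$$\Theta_*\overset{d}{=}\widehat\Theta_s+(D_s+G)N_s,\qquad N_s=\sigma V_s^{-1/2},\qquad D_s=\tfrac{\lambda}{\sigma}\Theta_0V_s^{-1/2},\qquad \|D_s\|\le\beta_s. \tag{4}$$

Summing over its values, the same holds at any stopping time on the event that it is finite.

## 3 Stopping Exploration at the Right Time

Fix a target decay rate $\gamma\in(0,1]$, a slack $\eta\in(0,1]$ and a failure probability $\delta\in(0,\frac12]$. Write

$$\gamma_j=\gamma e^{-j\eta},\qquad \ell=\log\frac{5}{\eta\delta}>2 .$$

### 3.1 A Riccati test for identifying a stabilizing controller

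Algorithm 1 keeps the outer loop of Treven et al. (2020) and replaces their SDP by a Riccati equation. We denote its stopping time by $\tau$ and its output by $\widehat K$.

**Algorithm 1** Leverage stopping

1. **Input:** a policy, and $\sigma,\nu,\vartheta,\gamma,\eta,\delta$
2. **for** $s=0,1,\dots$ **do**
3. &emsp;Compute $\mathcal L_{\gamma_1}(\widehat\Theta_s,V_s)$ and, if it is finite, the gain $\widehat K$ attaining it
4. &emsp;**if** $\mathcal L_{\gamma_1}(\widehat\Theta_s,V_s)\le\dfrac{\eta}{64(\ell+\beta_s^2)}$ **return** $\widehat K$
5. &emsp;Play $u_s$ according to the policy and observe $x_{s+1}$
6. **end for**

**Stability under Gaussian uncertainty** By (4), the closed loop of any learned controller is an affine function of a Gaussian matrix. The next theorem says when such a loop is stable.

**Theorem 1** (Gaussian small-gain theorem). *Let $F,U,W$ be real matrices of compatible sizes. For $\Delta\in\mathbb R^{d\times n}$ and $r>0$, put*

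$$F(\Delta)=F+U\Delta W,\qquad H_r(\Delta)=\sum_{j\ge0}r^{-2(j+1)}\|WF(\Delta)^jU\|_F^2 .$$

*(a) If $\rho(F)<r$, $\|D\|\le\beta$ and $H_r(0)\le\eta/(64(\ell+\beta^2))$, then $\mathbb P\big(\rho(F(D+G))\ge re^\eta\big)\le\delta$.*

*(b) For all $F,U,W$,*

$$\mathbb P\Big(\rho(F(G))\le r\ \text{ and }\ H_{re^\eta}(G)>\frac{C\ell^4}{\eta^2\delta^2}\Big)\le\delta .$$

Part (b) is the harder half. Eigenvalues alone do not bound the transients of a matrix. After a Gaussian perturbation they do, in the channel through which the perturbation acts and with no dependence on the dimension. The proof is in Appendix A.

**Passing the test** The algorithm sees only the estimate, so we need to transfer small leverage from the true system to the estimated one.

**Lemma 1.** *Fix $\widehat\Theta$, $V\succ0$, $r>0$ and $\|D\|\le\beta$. Let $N=\sigma V^{-1/2}$ and $\Theta=\widehat\Theta+(D+G)N$. Suppose that one of the following events has probability at least $\delta$:*

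*(a) $\mathcal L_r(\Theta,V)\le\eta/(256(k+\ell+\beta^2))$;*

*(b) $\mathcal L_r(\Theta,V;K)\le\eta/(256(\ell+\beta^2))$, where the controller $K$ does not depend on $G$.*

*Then $\mathcal L_{re^\eta}(\widehat\Theta,V)\le\eta/(64(\ell+\beta^2))$.*

**Main Result** These two ingredients give the characterization.

**Theorem 2.** *For every $\Theta_0$ and every policy, the following hold.*

*(i) Correctness: $\mathbb P\big(\tau<\infty,\ \rho(A_*+B_*\widehat K)\ge\gamma\big)\le\delta$.*

*(ii) Small leverage is sufficient: for every stopping time $T$,*

$$\mathbb P\Big(\tau>T,\ \ \mathcal L_{\gamma_2}(\Theta_*,V_T)\le\frac{\eta}{256(k+\ell+\beta_T^2)}\Big)\le\delta .$$

*(iii) Bounded leverage is necessary: for every competitor and every $r>0$,*

$$\mathbb P\Big(\tau_0<\infty,\ \ \rho(\Theta_*,K_0)\le r,\ \ \mathcal L_{re^\eta}(\Theta_*,V_{\tau_0};K_0)>\frac{C\ell^4}{\eta^2\delta^2}\Big)\le\delta .$$

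Part (iii) remains true for the smaller quantity $\mathcal L_{re^\eta}(\Theta_*,V_{\tau_0})$, which depends only on the system and the Gram matrix. With $r=1$ it applies to learners that aim for stability alone.

### 3.2 Comparison with every other stopping rule

The factor $k$ in part (ii) is needed in general (Section 5). It disappears when Algorithm 1 is compared directly with a competitor.

**Theorem 3.** *Let $\delta'\in[\delta,\frac12]$ and $\kappa=C\ell^5/(\eta^3\delta'^2)$, with $C$ large enough. For any policy and competitor, let $T$ be the first $s\ge\tau_0$ with $V_s\succeq\kappa(1+\beta_s^2)V_{\tau_0}$. Then*

$$\mathbb P\big(\rho(\Theta_*,K_0)\le\gamma_3,\ \ \tau>T\big)\le2\delta' .$$

Lemma 1 and Theorems 2 and 3 are proved in Appendix B.

## 4 The Duration of Exploration

We now convert information into time. *Gaussian exploration* is the policy that plays independent $u_i\sim\mathcal N(0,\sigma^2I)$. Put $a=1+\|\Theta_*\|$.

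**Lemma 2.** *Under Gaussian exploration:*

*(a) For each $s\ge C(n+\ell)$, with probability at least $1-\delta$, $V_s\succeq\frac{\sigma^2s}{4a^2}I$.*

*(b) There is an integer $s_0(\delta)\le\mathrm{poly}(n,\vartheta,\nu,1/\nu,1/\delta)$ such that, with probability at least $1-\delta$, we have $\beta_s\le1$ and $V_{js}\succeq\frac j9V_s$ for all integers $s\ge s_0(\delta)$ and $j\ge1$.*

**Theorem 4.** *Under Gaussian exploration, with $\delta'$ and $\kappa$ as in Theorem 3, every competitor satisfies*

$$\mathbb P\big(\rho(\Theta_*,K_0)\le\gamma_3,\ \ \tau>19\kappa\max(\tau_0,s_0(\delta'))\big)\le3\delta' .$$

The optimal time can be exponential in $d$, while $\kappa$ does not depend on the system at all. The duration is also at most linear in the ordinary LQR cost $J_r(\Theta)=\mathcal L_r(\Theta,\sigma^2I)$.

**Corollary 1.** *Let $T_*=Ca^2\big((k+\ell)J_{\gamma_2}(\Theta_*)/\eta+\vartheta^2/\nu^4\big)$. Under Gaussian exploration, $\mathbb P(\tau>s)\le\mathbb P(T_*>s)+2\delta$ for every integer $s$.*

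In the other direction, we obtain a bound for all policies.

**Corollary 2.** *Let $h=\sum_i\max(0,\log|\mu_i|-\eta)$, where the $\mu_i$ are the eigenvalues of $A_*$. For every policy and competitor, with probability at least $1-\delta$, if $\tau_0<\infty$ and $\rho(\Theta_*,K_0)\le1$, then*

$$\lambda+\sum_{i<\tau_0}\|u_i\|^2\ \ge\ \frac{c\,\eta^2\delta^2}{\ell^4}\cdot\frac{\sigma^2k\,(e^{2h/k}-1)}{\|B_*\|^2}.$$

For example, take $\Theta_0=0$, $\nu=g/\sqrt d$ with fixed $g>e^\eta$, and $k=o(d/\log d)$. By the circular law (Tao and Vu, 2010), the empirical spectral distribution of $A_*$ tends to the uniform law on the disk of radius $g$. So $h=\Omega(d)$ and $\|B_*\|=O(1)$ with probability tending to one. Learning to stabilize a typical such system takes input energy $\sigma^2e^{\Omega(d/k)}$.

The proofs for this section are in Appendix C.

## 5 Examples

In the first two examples we evaluate the tests at a given estimate and Gram matrix, with $D=0$ in (4) and with $\gamma,\eta,\delta$ fixed.

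**Robust synthesis can lose a factor $d$** Let $k=1$, $\widehat A=2e_1e_1^\top$, $\widehat B=e_1/\sqrt d$ and $V=s\sigma^2I$. The gain $-2\sqrt d\,e_1^\top$ has leverage $5d/(\gamma_1^2s)$, so our test passes at $s=O(d)$. Now consider any ellipsoid $\{\widehat\Theta+\Delta N:\|\Delta\|\le\varepsilon\}$ that contains $\Theta_*$ with probability $\frac12$. It has $\varepsilon\ge c\sqrt d$, so it contains the unstabilizable pair $(\widehat A,0)$ unless $s\ge cd^2$. The same holds for spectral-norm balls.

**The factor $k$ is needed** Let $d=1$, $\widehat A=2$, $\widehat B=0$ and $V=k\sigma^2I$, with $k$ large. Then $A_*\approx2$ and $\|B_*\|\approx1$, so the true optimal leverage is $O(1/k)$. Yet $B_*K$ is symmetrically distributed for every gain $K$. No gain stabilizes with probability above $\frac12+o(1)$.

**Slack and confidence** The matrix $\left(\begin{smallmatrix}g&-1\\1&0\end{smallmatrix}\right)$ with $g\sim\mathcal N(0,1)$ has spectral radius one and $H_1=\infty$ whenever $|g|<2$. So Theorem 1(b) needs a slack. The scalar $g/(4\delta)$ is stable with probability above $\delta$ and has $H_{e^\eta}\ge c/\delta^2$. So the power of $\delta$ is optimal.

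## 6 Conclusions

Up to a slack in the decay rate, a trajectory suffices for stabilization when it covers, on average, the closed-loop behavior of some stabilizing controller, and not much before. One Riccati equation detects this moment.

Our guarantees assume Gaussian noise of known variance, and they average over the perturbation in (2). The lower bounds concern linear time-invariant output controllers. We do not claim that the powers of $\eta$ are optimal, and we optimize the stopping rule rather than the exploration policy.

## A The Gaussian small-gain theorem

In this section we prove Theorem 1. Replacing $(F,W)$ by $(F/r,W/r)$, we assume $r=1$.

Like Bordenave et al. (2022), we work with the reciprocal characteristic polynomial. Identities of the type (8) are known (Fyodorov and Khoruzhenko, 2007). We also borrow Gaussian rotations (as in Kane, 2011), fractional moments (Aizenman and Molchanov, 1993), and the absorption of logarithmic error terms from Nevanlinna theory.

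### A.1 Preliminaries

Define

$$p(\Delta,\zeta)=\det(I-\zeta F(\Delta)),\qquad X(\Delta,\zeta)=\zeta W(I-\zeta F(\Delta))^{-1}U .$$

We often omit $\zeta$. If $p(\Delta)\ne0$ and $X=X(\Delta)$, then

$$p(\Delta+\Delta')=p(\Delta)\det(I-\Delta'X),\qquad X(\Delta+\Delta')=X(I-\Delta'X)^{-1}. \tag{5}$$

Let $\langle f\rangle_s$ be the mean of $f$ on the circle $|\zeta|=e^{-s}$. For a holomorphic matrix function $M$, the functions $\log\|M\|_F$ and $\|M\|_F^q$, $q>0$, are subharmonic. Their circular means therefore increase with the radius. For nonnegative subharmonic $f$, the Poisson kernel bound gives

$$\max_{|\zeta|\le e^{-\eta}}f\le\coth(\eta/4)\,\langle f\rangle_{\eta/2}\le\frac5\eta\langle f\rangle_{\eta/2}. \tag{6}$$

Each entry of $\Delta$ perturbs $F$ by a matrix of rank at most one. Hence $p(\Delta,\zeta)=\sum_\alpha q_\alpha(\zeta)\zeta^{|\alpha|}\Delta^\alpha$, where the $\Delta^\alpha$ are square-free monomials and the $q_\alpha$ are polynomials. If $\Delta$ has independent centered complex entries with $\mathbb E|\Delta_{ij}|^2=t$, these monomials are orthogonal, and

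$$\mathbb E|p(\Delta,\zeta)|^2=y(t,\zeta):=\sum_\alpha(t|\zeta|^2)^{|\alpha|}|q_\alpha(\zeta)|^2 . \tag{7}$$

Put $Y_t(\Delta)=\mathbb E|p(\Delta+\sqrt t\,G')|^2$, so that $Y_t(0)=y(t)$. By Cauchy–Binet,

$$\det(I-G'X)=\sum_j(-1)^j\sum_{|S|=|T|=j}\det G'_{S,T}\det X_{T,S}.$$

The minors of $G'$ are orthogonal and have second moments $j!$. Let $e_j$ be the $j$-th elementary symmetric function of the eigenvalues of $X^*X$. Then

$$Y_t(\Delta)=|p(\Delta)|^2\sum_j j!\,t^je_j=|p(\Delta)|^2\int_0^\infty e^{-v}\det(I+tvX^*X)\,dv,\qquad j!\,e_j\le\|X\|_F^{2j}. \tag{8}$$

### A.2 Proof of Theorem 1(a)

For $|\zeta|\le e^{-\eta/2}$, Cauchy–Schwarz gives

$$\|X(0)\|_F^2\le H_1(0)\sum_{j\ge1}e^{-\eta j}\le\frac1{64(\ell+\beta^2)} .$$

Thus $\|DX(0)\|\le\frac18$. By (5), $p(D)\neq0$ and $\|X(D)\|_F\le1/(4\sqrt\ell)$ on this disk.

Let $f=\det(I-GX(D))$. Its part of degree $j$ in $G$ is multilinear and has $L^2$ norm at most $\|X(D)\|_F^j$. By Gaussian hypercontractivity, its $L^\ell$ norm is at most $\ell^{j/2}$ times its $L^2$ norm. Hence $\|f-1\|_{L^\ell}\le\sum_{j\ge1}4^{-j}=\frac13$.

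Apply (6) to $|f-1|^\ell$. By Markov's inequality, $f$ has a zero in $|\zeta|\le e^{-\eta}$ with probability at most $(5/\eta)3^{-\ell}\le\delta$. Otherwise $p(D+G)=p(D)f$ has no zero there, which means $\rho(F(D+G))<e^\eta$. □

### A.3 Estimates at a fixed frequency

Fix $\zeta$ with $p(0,\zeta)\ne0$, which excludes finitely many points. Then $p(G)\ne0$ almost surely, and $Y_t>0$ everywhere for $t>0$. The first lemma is the source of the dimension-free constants.

**Lemma 3.** *For $t>0$ we have $\|\nabla\log Y_t\|_F^2\le4/t$. For $0<t\le1$ we have $\mathbb E[y(1)/Y_t(G)]\le(2/t)^4$.*

*Proof.* By continuity it suffices to bound the gradient where $p(\Delta)\ne0$. Let $g_u(\Delta)=|p(\Delta)|^2\det(I+uX^*X)$ with $X=X(\Delta)$. By (5),

$$g_u(\Delta+\Delta')=|p(\Delta)|^2\det\big((I-\Delta'X)^*(I-\Delta'X)+uX^*X\big).$$

The derivative of $\log g_u$ in the direction $\Delta'$ is therefore $-2\operatorname{Re}\operatorname{Tr}\big(\Delta'X(I+uX^*X)^{-1}\big)$. It follows that

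$$\|\nabla\log g_u\|_F^2\le4\operatorname{Tr}\big(X^*X(I+uX^*X)^{-1}\big)=4\,\partial_u\log g_u .$$

By (8), $Y_t=\int_0^\infty e^{-v}g_{tv}\,dv$. Cauchy–Schwarz and integration by parts give

$$\|\nabla Y_t\|_F^2\le4Y_t\int_0^\infty e^{-v}(\partial_ug_u)\big|_{u=tv}\,dv=\frac4tY_t(Y_t-g_0)\le\frac4tY_t^2 .$$

For the second claim, let $\mathcal B_u$ be a standard $d\times n$ Brownian motion. The process $M_u=Y_{1+t-u}(\mathcal B_u)$, $0\le u\le1$, is a positive martingale. It satisfies $dM_u=M_u\operatorname{Tr}(\chi_u^\top d\mathcal B_u)$ with $\|\chi_u\|_F^2\le4/(1+t-u)$. Thus $M_0/M_1$ is the stochastic exponential of $-\int\operatorname{Tr}(\chi^\top d\mathcal B)$, which has mean one, multiplied by

$$\exp\int_0^1\|\chi_u\|_F^2\,du\le\Big(\frac{1+t}t\Big)^4 .$$

Finally, $M_0=y(1+t)\ge y(1)$, and $M_1$ has the law of $Y_t(G)$. □

We next use Landau's lemma (Titchmarsh, 1986, §3.9). Suppose that $h$ is holomorphic and $|h/h(0)|<e^\Lambda$ on $|\phi|\le\varrho$, with $\Lambda>1$. Then

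$$\Big|\frac{h'(\phi)}{h(\phi)}\Big|\le\frac{C\Lambda}\varrho+\sum_j\frac1{|\phi-\phi_j|}\qquad\text{for }|\phi|\le\varrho/4, \tag{9}$$

where the $\phi_j$ are the zeros in $|\phi|\le\varrho/2$. By Jensen's formula there are at most $\Lambda/\log2$ of them.

**Lemma 4.** *Let $0<\epsilon\le1$, $\frac12\le q<1$ and $b=\log\big(y(1+\epsilon)/y(0)\big)$. Then*

$$\mathbb E\|X(G)\|_F^q\le\frac{C\,(b+\log(2/\epsilon))}{(1-q)\,\epsilon^{q/2}},\qquad \mathbb E\Big(\frac{y(1)}{|p(G)|^2}\Big)^{1/40}\le\frac{C(1+b)}\epsilon .$$

*Proof.* Let $\mu=\log y(1+\epsilon)-\mathbb E\log|p(G)|^2$. This is nonnegative by Jensen's inequality, and finite because $p$ is a nonzero polynomial. We prove both estimates in terms of $\mu$ and then bound $\mu$.

Consider the entire function $h(\phi)=p(G\cos\phi+G'\sin\phi)$, and let $\varrho=\sqrt\epsilon/4$. By (7),

$$\mathbb E|h(\phi)|^2=y\big(\cosh(2\operatorname{Im}\phi)\big)\le y(1+\epsilon)\qquad\text{for }|\phi|\le2\varrho .$$

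The Poisson kernel bound gives $\mathbb E\max_{|\phi|\le\varrho}|h|^2\le3y(1+\epsilon)$. So $\Lambda=2+\log\max_{|\phi|\le\varrho}|h/h(0)|$ satisfies $\mathbb E\Lambda\le3+\mu$. By (9) and the subadditivity of $x\mapsto x^q$, the mean of $|h'/h|^q$ over the real interval $[-\varrho/4,\varrho/4]$ is at most $C\Lambda/((1-q)\varrho^q)$.

For real $\phi$, rotation invariance of $(G,G')$ shows that $h'(\phi)/h(\phi)$ has the law of $h'(0)/h(0)=-\operatorname{Tr}(G'X(G))$. Given $G$, the real or the imaginary part of this variable is a centered Gaussian of variance at least $\frac12\|X(G)\|_F^2$. Hence

$$\mathbb E\|X(G)\|_F^q\le\frac{C(1+\mu)}{(1-q)\,\epsilon^{q/2}} . \tag{10}$$

Now let $Q=y(1)/|p(G)|^2$ and $0<t\le1$. If $t\|X(G)\|_F^2\le\frac12$, then $Y_t(G)\le2|p(G)|^2$ by (8). Markov's inequality, (10) with $q=\frac12$, and Lemma 3 yield

$$\mathbb P(Q>2t^{-5})\le\mathbb P\big(t\|X(G)\|_F^2>\tfrac12\big)+\mathbb P\big(y(1)/Y_t(G)>t^{-5}\big)\le C(1+\mu)(t/\epsilon)^{1/4}.$$

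In other words, $\mathbb P(Q>u)\le C(1+\mu)\epsilon^{-1/4}u^{-1/20}$ for $u\ge2$. Integrating,

$$\mathbb EQ^{1/40}\le C(1+\mu)\epsilon^{-1/4}. \tag{11}$$

Since $y(1)\ge y(0)$, Jensen's inequality gives

$$\mu\le b+\mathbb E\log Q\le b+40\log\frac{C(1+\mu)}\epsilon\le b+\frac\mu2+C\log\frac2\epsilon .$$

So $1+\mu\le C(b+\log(2/\epsilon))$. Substituting into (10) and (11) proves the lemma. □

### A.4 Proof of Theorem 1(b)

Let $\Omega=\{\rho(F(G))\le1\}$. We may assume $\mathbb P(\Omega)\ge\delta$. Put $m(s)=\langle\log y(1,\cdot)\rangle_s$. The function $\log y(1,\cdot)$ is subharmonic and vanishes at the origin, so $0\le m(s)\le m(0)<\infty$ for $s\ge0$.

*Step 1: trading radius for variance.* Let $0<\epsilon\le s\le1$. The function

$$\zeta\mapsto\log\sum_\alpha e^{-2(s-\epsilon)|\alpha|}|q_\alpha(\zeta)|^2$$

is subharmonic. By (7) it equals $\log y(e^{2\epsilon},\zeta)$ on $|\zeta|=e^{-s}$, and $\log y(1,\zeta)$ on the larger circle $|\zeta|=e^{-(s-\epsilon)}$. Moreover $e^{2\epsilon}\ge1+\epsilon$, and $\langle\log y(0,\cdot)\rangle_s\ge0$ because $p(0,0)=1$. The quantity $b=b(\zeta)$ of Lemma 4 thus satisfies

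$$\langle b\rangle_s\le m(s-\epsilon). \tag{12}$$

*Step 2: stability bounds $m$.* On $\Omega$, the function $\log|p(G,\cdot)|$ is harmonic in the open unit disk and vanishes at the origin. Its circular means are zero. Jensen's inequality therefore gives, on $\Omega$,

$$e^{m(s)/40}\le\Big\langle\big(y(1,\cdot)/|p(G,\cdot)|^2\big)^{1/40}\Big\rangle_s .$$

Take expectations over $\Omega$, and use Lemma 4 and (12) with $\epsilon=s/2$. This gives $\delta e^{m(s)/40}\le C(1+m(s/2))/s$, and hence

$$m(s)\le\tfrac12m(s/2)+C\log\frac2{s\delta}\qquad(0<s\le1).$$

We iterate this inequality. Since $m$ is bounded, the remainder $2^{-j}m(2^{-j}s)$ tends to zero, and we obtain $m(s)\le C\log(2/(s\delta))$. In particular $m(\eta/4)\le C\ell$.

*Step 3: from a fractional moment to $H$.* Take $q=1-1/\ell$ and let $S=\langle\|X(G,\cdot)\|_F^q\rangle_{\eta/2}$. Lemma 4 and (12), with $\epsilon=\eta/4$, give $\mathbb ES\le C\ell^2\eta^{-1/2}$. So, with probability at least $1-\delta$,

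$$5S/\eta\le S_0:=C\ell^2\eta^{-3/2}\delta^{-1}\le e^{C\ell}.$$

On $\Omega$, the function $X(G,\cdot)$ is holomorphic in the open unit disk. On the intersection of the two events, Parseval's identity, monotonicity of the means and (6) give

$$H_{e^\eta}(G)=\langle\|X\|_F^2\rangle_\eta\le S\,(5S/\eta)^{2/q-1}\le\frac\eta5S_0^{2/q}.$$

Because $2/q-2\le4/\ell$, we have $S_0^{2/q}\le CS_0^2$. Therefore $H_{e^\eta}(G)\le C\ell^4/(\eta^2\delta^2)$. □

## B The stopping rule

### B.1 Proof of Lemma 1

We average the responses of the perturbed systems and correct the average into a response for $\widehat\Theta$.

Let $\Omega$ be the event in the hypothesis and $h$ the bound appearing in it. On $\Omega$, put $M_G=N\Phi$, where $\Phi$ is the optimal response of $\Theta$ in case (a) and its response under $K$ in case (b). Then $\|M_G\|_r^2\le h$. With $L(\zeta)=(E-\zeta\widehat\Theta)N^{-1}$, constraint (3) reads

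$$T_G(\zeta)M_G(\zeta)=\zeta I,\qquad T_G(\zeta)=L(\zeta)-\zeta(D+G). \tag{13}$$

On the disk $\mathbb D'=\{|\zeta|\le e^{-\eta}/r\}$, Cauchy–Schwarz gives $\|M_G(\zeta)\|\le\sqrt{h/(2\eta)}$.

For all but finitely many $\zeta$, the columns of $M_G(\zeta)$ lie in a deterministic subspace $\mathcal S\subseteq\mathbb C^n$ of dimension $d+m$:

- In case (a), take $\mathcal S=\mathbb C^n$ and $m=k$.
- In case (b), take the image under $N$ of the graph of $D_c+\zeta C_c(I-\zeta A_c)^{-1}B_c$, and $m=0$.

In both cases $h=\eta/(256(m+\ell+\beta^2))$.

Fix such a $\zeta\in\mathbb D'\setminus\{0\}$ and unit vectors $u\in\mathbb R^d$, $v\in\mathbb C^d$. With $\Pi=I-uu^\top$, define

$$\mathcal T=\{x\in\mathcal S:\ \Pi T_G(\zeta)x\in\mathbb C\,\Pi v\}.$$

This subspace depends only on $\Pi G$, so it is independent of $g=G^\top u$. On $\Omega$, the map $T_G(\zeta)$ sends $\mathcal S$ onto $\mathbb C^d$ by (13). Hence $\dim\mathcal T\le m+2$ on $\Omega$, and (13) also shows $M_G(\zeta)v\in\mathcal T$.

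Let $P$ be the orthogonal projection onto $\mathcal T$, and let $\chi=\|Pg\|\,\mathbf 1\{\dim\mathcal T\le m+2\}$. We have $\|Pg\|^2=g^\top(\operatorname{Re}P)g$, where $0\preceq\operatorname{Re}P\preceq I$ has trace $\dim\mathcal T$. Thus $\mathbb Ee^{\chi^2/4}\le2^{(m+2)/2}$, and Jensen's inequality gives

$$\mathbb E[\chi^2\mid\Omega]\le4\log\big(2^{(m+2)/2}/\delta\big)\le4(m+\ell).$$

On $\Omega$ we have $|u^\top GM_G(\zeta)v|\le\chi\sqrt{h/(2\eta)}$. Allowing complex $u$ costs a factor $\sqrt2$. So $\Psi=\mathbb E[(D+G)M_G\mid\Omega]$ satisfies

$$\|\Psi(\zeta)\|\le\Big(\beta+\sqrt{8(m+\ell)}\Big)\sqrt{\frac h{2\eta}}\le\frac3{\sqrt{512}}<\frac12 .$$

By continuity this holds on all of $\mathbb D'$.

Let $\overline M=\mathbb E[M_G\mid\Omega]$. Then $\|\overline M\|_r^2\le h$, and averaging (13) gives $L\overline M=\zeta(I+\Psi)$. The function $\Phi'=N^{-1}\overline M(I+\Psi)^{-1}$ is holomorphic near $\mathbb D'$, has real coefficients, and satisfies (3) for $\widehat\Theta$. Parseval's identity on the boundary of $\mathbb D'$ gives

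$$\|N\Phi'\|_{re^\eta}^2\le4h\le\frac{\eta}{64(\ell+\beta^2)}.\qquad\square$$

### B.2 Proof of Theorem 2

(i) Condition on $\mathcal F_\tau$ and use (4). Apply Theorem 1(a) with $r=\gamma_1$, $F=\widehat\Theta_\tau\binom I{\widehat K}$, $U=I$, $W=N_\tau\binom I{\widehat K}$ and $D=D_\tau$.

(ii) The event $\{\tau>T\}$ belongs to $\mathcal F_T$, and on it the test fails at time $T$. By (4) and Lemma 1(a) with $r=\gamma_2$, the stated leverage bound then has conditional probability below $\delta$.

(iii) Condition on $\mathcal F_{\tau_0}$. Let $F$ be the closed-loop matrix of $K_0$ with $\widehat\Theta_{\tau_0}+D_{\tau_0}N_{\tau_0}$, and set

$$U=\binom I0,\qquad W=N_{\tau_0}\begin{pmatrix}I&0\\D_c&C_c\end{pmatrix}.$$

By (4), the true closed-loop matrix is $F(G)$, and $H_{re^\eta}(G)=\mathcal L_{re^\eta}(\Theta_*,V_{\tau_0};K_0)$. Apply Theorem 1(b). □

### B.3 Proof of Theorem 3

Apply Theorem 2(iii) with $r=\gamma_3$ and with $\delta'$ in place of $\delta$. Outside an event of probability $\delta'$, if $T<\infty$ and $\rho(\Theta_*,K_0)\le\gamma_3$, then

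$$\mathcal L_{\gamma_2}(\Theta_*,V_T;K_0)\le\frac{C\ell^4}{\eta^2\delta'^2\,\kappa(1+\beta_T^2)}\le\frac{\eta}{256(\ell+\beta_T^2)} .$$

The controller $K_0$ is $\mathcal F_T$-measurable. On $\{\tau>T\}$ the test fails at time $T$, so by Lemma 1(b) this bound has conditional probability below $\delta$ given $\mathcal F_T$. The total probability is at most $\delta+\delta'\le2\delta'$. □

## C Exploration time

Under Gaussian exploration we may rescale so that $\sigma=1$. Then $z_{i+1}=\mathbf Az_i+\omega_{i+1}$, where $\mathbf A=\binom{\Theta_*}0$ and the $\omega_i=\binom{w_i}{u_i}$ are independent standard Gaussian vectors.

### C.1 Proof of Lemma 2(a)

Condition on $\Theta_*$ and $z_0$. The affine map from $(z_1,\dots,z_{s-1})$ to $(\omega_1,\dots,\omega_{s-1})$ has an invertible linear part of norm at most $a$. The covariance of $(z_1,\dots,z_{s-1})$ is therefore at least $a^{-2}I$.

Consequently, the matrix with these columns has the law of $Z'+Z''/a$, where $Z''$ is standard Gaussian and independent of $Z'$. Restrict it to a subspace of $\ker Z'$ of dimension $s-1-n$. The standard bound on the smallest singular value of a Gaussian matrix gives, with probability at least $1-\delta$,

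$$a\sqrt{\lambda_{\min}(V_s)}\ge\sqrt{s-1-n}-\sqrt n-\sqrt{2\log(1/\delta)}\ge\sqrt s/2.\qquad\square$$

### C.2 Proof of Lemma 2(b)

Here "polynomial" refers to the parameters $n,\vartheta,\nu,1/\nu,1/\delta$.

*Step 1: the resolvent.* We show that $a$ and $R=\max_{|z|=1}\|(zI-\mathbf A)^{-1}\|\ge1$ are polynomially bounded with probability at least $1-\delta/2$. For $a$ this is the usual bound on $\|G_0\|$.

For $0\le t\le t_0\le1$, Pinsker's inequality bounds the total variation distance between $A_*$ and $(1+t)A_*$ by $Ct_0d(1+\vartheta/\nu)$. Let $\epsilon\le\frac12$ and let $t$ be uniform on $[0,t_0]$. For any fixed $A$, the matrix $(1+t)A$ has an eigenvalue within $\epsilon$ of the unit circle with probability at most $8d\epsilon/t_0$. Choosing $t_0$ and then $\epsilon$ inverse polynomial, $A_*$ has no such eigenvalue with probability at least $1-\delta/6$. In that case subharmonicity gives

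$$\max_{|z|=1}\|(zI-A_*)^{-1}\|^{1/2}\le\frac1{\pi\epsilon^2}\int_{|z|\le2}\|(zI-A_*)^{-1}\|_F^{1/2}\,d^2z .$$

The determinant of $zI-A_*$ is affine in each entry $(A_*)_{ij}$. By Cramer's rule, entry $(j,i)$ of the resolvent is zero or has the form $1/(c_{ij}-(A_*)_{ij})$, with $c_{ij}$ independent of $(A_*)_{ij}$. So the integral has mean at most $Cd^2\nu^{-1/2}$. Markov's inequality and the block triangular form of $\mathbf A$ now bound $R$. We condition on such a $\Theta_*$.

*Step 2: splitting the trajectory.* The resolvent of $\mathbf A$ is at most $2R$ within distance $1/(2R)$ of the unit circle. Let $P_-$ and $P_+$ be the stable and unstable spectral projections. By Cauchy's formula,

$$\|\mathbf A^iP_-\|+\|\mathbf A^{-i}P_+\|\le CRe^{-i/(3R)}\qquad(i\ge0),$$

where negative powers are taken on the unstable subspace. Extend $(\omega_i)$ independently to all $i\in\mathbb Z$, and define the stationary solution

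$$\bar z_i=\sum_{j\ge0}\mathbf A^jP_-\omega_{i-j}-\sum_{j\ge1}\mathbf A^{-j}P_+\omega_{i+j}.$$

Its spectral density lies between $a^{-2}I$ and $R^2I$. So $\Gamma=\mathbb E\bar z_0\bar z_0^\top\succeq a^{-2}I$, and every finite stretch has covariance at most $R^2I$. With $e=z_0-\bar z_0$,

$$z_i=\bar z_i+h_i+\mathbf A^iP_-e,\qquad h_i=\mathbf A^iP_+e .$$

Put $\Sigma_s=\sum_{i=-\infty}^{s-1}h_ih_i^\top$ and $\bar Z_s=(\bar z_0,\dots,\bar z_{s-1})$. Let $\Pi_s$ be the orthogonal projection of $\mathbb R^s$ onto the sequences obeying the linear recurrence given by the characteristic polynomial of $\mathbf A$. It is deterministic and has rank at most $n$.

Let $n_s=n+\log(2s/\delta)$. We use Gaussian tail bounds, the Hanson–Wright inequality and $\frac14$-nets (Vershynin, 2018), with a union bound over $s$. With probability at least $1-\delta/2$, for all $s\ge1$,

$$\|e\|^2\le CR^2n_1,\qquad\|\bar Z_s\Pi_s\|^2\le CR^2n_s,\qquad\|\bar Z_s\bar Z_s^\top-s\Gamma\|\le CR^2(\sqrt{sn_s}+n_s).$$

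On this event, $\|\Sigma_0\|$ and $\sum_{i\ge0}\|\mathbf A^iP_-e\|^2$ are at most $CR^5n_1$. Set $\epsilon_s=\lambda+C(R^2\sqrt{sn_s}+R^5n_s)$.

For a unit vector $v$, the sequence $(v^\top z_i)_{0\le i<s}$ is the sum of three terms: $v^\top\bar Z_s(I-\Pi_s)$, the sequence $(v^\top h_i)$, and a remainder of squared norm at most $\epsilon_s$. The first two are orthogonal by Cayley–Hamilton. Their squared norms add up to $v^\top(s\Gamma+\Sigma_s)v$, up to an error $\epsilon_s$. Beyond a polynomial time we have $\epsilon_s\le s/(10a^2)$, and then

$$\tfrac13(s\Gamma+\Sigma_s)\preceq V_s\preceq3(s\Gamma+\Sigma_s). \tag{14}$$

In particular, $\beta_s\le1$ if also $s\ge3a^2\vartheta^2/\nu^4$.

*Step 3: growth of the explosive part.* Fix $v$. The sequences $(v^\top\mathbf A^{-i}P_+x)_{i\ge0}$, $x\in\mathbb C^n$, form a space of square-summable sequences of dimension at most $n$. The left shift $S$ is a contraction on this space, with spectral radius at most $1-1/(3R)$.

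Davies and Simon (2006) prove that a contraction in dimension $n$ satisfies

$$\|(zI-S)^{-1}\|\le\frac{\cot(\pi/(4n))}{\operatorname{dist}(z,\operatorname{spec}S)}\qquad(|z|\ge1).$$

Here the right side is at most $6nR$. By Parseval's identity, $s\|S^sf\|^2\le\sum_{i\ge0}\|S^if\|^2\le36n^2R^2\|f\|^2$ for every $f$ in the space.

Taking $f=(v^\top h_{t-1-i})_{i\ge0}$ shows that $\Sigma_t\succeq2\Sigma_{t-s}$ for all $t$ and all $s\ge72n^2R^2$. Thus $\Sigma_{js}\succeq2^{j-1}\Sigma_s\succeq j\Sigma_s$, and (14) gives $V_{js}\succeq\frac j9V_s$. □

### C.3 Proofs of Theorem 4 and the corollaries

*Proof of Theorem 4.* Work on the event of Lemma 2(b) at level $\delta'$, and suppose $\tau_0<\infty$. Let $s=\max(\tau_0,s_0(\delta'))$ and $j=\lceil18\kappa\rceil$. Then

$$V_{js}\succeq2\kappa V_s\succeq\kappa(1+\beta_{js}^2)V_{\tau_0}.$$

So the time $T$ of Theorem 3 is at most $19\kappa s$, and that theorem gives the claim. □

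*Proof of Corollary 1.* Since $J_{\gamma_2}\ge d$, we have $T_*\ge C(n+\ell)$, and smaller $s$ need no proof. On the event of Lemma 2(a),

$$\mathcal L_{\gamma_2}(\Theta_*,V_s)\le\frac{4a^2J_{\gamma_2}(\Theta_*)}s,\qquad\beta_s^2\le\frac{4a^2\vartheta^2}{\nu^4s}.$$

If also $s\ge T_*$, the leverage bound in Theorem 2(ii) holds. Apply that result with $T=s$. □

*Proof of Corollary 2.* Let $r=e^\eta$ and $V=V_{\tau_0}$. By Theorem 2(iii) we may assume $\mathcal L_r(\Theta_*,V)\le C\ell^4/(\eta\delta)^2$. Let $K$ be the static minimizer and $\Phi_u$ the input block of its response. Writing $V_{uu}$ for the input block of $V$, we have $V^{-1}\succeq\operatorname{diag}(0,V_{uu}^{-1})$. Hence

$$\mathcal L_r(\Theta_*,V)\ge\frac{\sigma^2\|\Phi_u\|_r^2}{\lambda+\sum_{i<\tau_0}\|u_i\|^2}.$$

We bound $\|\Phi_u\|_r$ by the classical Bode integral argument (cf. Braslavsky et al., 2007). We have

$$\det(I-\zeta A_*)=\det\big(I-\zeta(A_*+B_*K)\big)\det\big(I_k+\Phi_u(\zeta)B_*\big),$$

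and the first factor on the right has no zeros in $|\zeta|\le1/r$. Jensen's formula, the AM–GM inequality and $\Phi_u(0)=0$ give

$$h=\big\langle\log|\det(I_k+\Phi_uB_*)|\big\rangle_\eta\le\frac k2\log\frac{\langle\|I_k+\Phi_uB_*\|_F^2\rangle_\eta}k\le\frac k2\log\Big(1+\frac{\|B_*\|^2\|\Phi_u\|_r^2}k\Big).$$

So $\|\Phi_u\|_r^2\ge k(e^{2h/k}-1)/\|B_*\|^2$. Combining this with the two bounds on $\mathcal L_r(\Theta_*,V)$ proves the corollary. □
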